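# Spend-or-Save Is the Only Obstruction to No-Regret Learning with One Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning with a budget is obstructed by the spend-or-save dilemma, in which two inputs share a prefix but call for different spending on it. Known no-regret results avoid the dilemma through sufficient conditions, such as stochastic inputs or benchmarks that pace their spending. We give a condition that is necessary and sufficient.

Take any set of input sequences for online allocation with a single budget $B$. Let $R_2$ be the largest regret against the offline optimum that two of its members can force. We prove that the minimax regret on the whole set is $O(\sqrt{BR_2})$, whatever its size or structure, and that this bound is tight. The result extends to arbitrary families of correlated input distributions, up to a logarithmic factor. It also extends to adversarial Bandits with Knapsacks when the guarantee must tolerate small perturbations of the input.

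We then characterize which weaker benchmarks are attainable. For every benchmark, the hardest $k$ inputs determine the minimax regret to within $O(B/\sqrt{\log k})$, and this rate is also tight. Finally, the two-input principle is special to one resource. With two resources, every $k$ inputs may admit zero regret while the whole set forces linear regret.

**Keywords:** Bandits with Knapsacks · Online Resource Allocation · Learnability

## 1 Introduction

In online allocation and in Bandits with Knapsacks (BwK) (Badanidiyuru et al., 2018), a learner collects rewards over $T$ rounds and pays for her actions from a budget $B$. Adversarial inputs force her to incur linear regret (Mannor et al., 2009; Balseiro and Gur, 2019; Immorlica et al., 2022). The proof needs only two instances. Both open with mediocre opportunities, after which one improves and the other deteriorates. Whatever she spends on the common prefix is wrong for one of them. This is the *spend-or-save dilemma*.

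There are two standard ways around it. One restricts the inputs, for instance to independent, mixing or periodic sequences (Balseiro et al., 2023). The other, proposed by Immorlica et al. (2022), weakens the benchmark. Braverman et al. (2025) take the second route and obtain sublinear regret against strategies whose spending is close to paced spending in Earth Mover's Distance (EMD).

Their paper contains two quite different lower bounds. The necessity of the EMD condition is shown with a pair of instances. The optimality of their $\sqrt{wT}$ rate for windows of length $w$ is shown with a random walk, which generates exponentially many instances. This contrast suggests a general question: **how many instances does it take to show that no-regret learning is impossible?**

If two always suffice, then the dilemma is a complete explanation of what makes budgets hard. If not, there are other obstructions to find. We answer the question for both routes, with matching upper and lower bounds.

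### 1.1 Characterization and Results

We first isolate the effect of the budget by letting the learner see each round before she acts. Let $\mathcal E$ be any known set of instances. Let $R$ be the minimax regret on $\mathcal E$, and let $R_k$ be the largest minimax regret on a subset of at most $k$ instances. As in Braverman et al. (2025), the reward-to-cost ratio is bounded.

**Theorems 3 and 4 (restated, informal).** Against the offline optimum, every $\mathcal E$ satisfies
$$R_2\le R\le 27\sqrt{B R_2}.$$
The upper bound is tight up to the constant, even if $R_2$ is replaced by $R_k$ for a fixed $k$. If the reward-to-cost ratios come from a fixed finite set, then $R=\Theta(R_2)$.

So sublinear regret is possible exactly when no two instances form a dilemma. One consequence is that best-of-both-worlds guarantees imply best-of-all-worlds guarantees. Suppose that in some collection of input classes, every two classes share an algorithm with regret $\rho$. Then one algorithm has regret $27\sqrt{B\rho}$ on all of them, however many there are. Theorem 7 gives a two-instance characterization for stochastic inputs with arbitrary correlations and unknown law.

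The proof rests on one inequality. If two instances have different optimal prices and do not form a dilemma, then their common prefix contains few opportunities priced well between the two. The learner can therefore act on a rough guess of the price until the price is nearly determined. After that she only has to ration opportunities of almost equal value.

For weaker benchmarks the answer changes, and random walks take the place of pairs.

**Theorems 5 and 6 (restated, informal).** Against an arbitrary benchmark,
$$R_k\le R\le R_k+O\big(B/\sqrt{\log k}\big),$$
and this rate is tight. With two resources and the offline optimum as benchmark, one can have $R_k=0$ and $R=\Omega(T/\sqrt{\log k})$.

The $k$ instances in the upper bound are indexed by the paths of a random walk of prices. In this sense the lower bound technique of Braverman et al. (2025) is universal.

**Theorem 9 (restated, informal).** Both characterizations of sublinear regret hold under bandit feedback, provided that the benchmark is a Lipschitz function of window averages and the guarantee tolerates $o(1)$ perturbations of the input.

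These results determine which guarantees exist. They do not assert that an efficient algorithm exists for every class.

## 2 Related Work

### 2.1 Bandits with Knapsacks and Pacing

Braverman et al. (2025) compete with strategies near a paced spending pattern, and Stradi et al. (2025) with strategies that follow a given spending plan. Braverman et al. (2026) obtain the optimal rate $O(D\sqrt{\log F})$ in fractional allocation against $F$ experts whose cumulative spending stays within $D$ of a plan.

These papers fix the admissible spending patterns and let the adversary choose the rewards freely. They do not decide whether a given class of inputs is learnable, or whether a benchmark of another form is attainable. Section 6.2 gives a learnable class whose optimal strategies are near no common plan.

### 2.2 Robust Revenue Management and Martingale Prices

Capping the quantity bought at a given value is the classical idea of a booking limit. Ball and Queyranne (2009) and Lan et al. (2008) derive worst-case optimal booking limits when requests arrive in arbitrary order, the latter under bounds on the demand for each fare. They reduce those particular classes to a few extreme sequences. Our classes may restrict values, quantities and order in any way. The question of when two-point lower bounds are tight has an analogue in statistical estimation (Donoho and Liu, 1991).

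It is classical that optimal dual prices form a martingale (Rockafellar and Wets, 1976; Akan and Ata, 2009). Our contribution in Theorem 5 is to compress this dual certificate to a number of instances independent of $T$. Cetin et al. (2025) obtain a different horizon-independent result: they compute near-optimal decisions from boundedly many simulations of a known process.

## 3 Online Allocation with One Resource

### 3.1 Problem Formulation and Assumptions

An instance $\sigma=(r_t,c_t)_{t=1}^T$ assigns rewards and costs to a set $A$ of $K$ actions. One of these is a null action with zero reward and zero cost. The budget satisfies $0<B\le T$, costs lie in $[0,1]$, and $0\le r_t(a)\le\alpha c_t(a)$. We divide rewards by $\alpha$, so that
$$0\le r_t(a)\le c_t(a)\le 1.$$
In the original units, all regret bounds are multiplied by $\alpha$.

Until Section 6.2 we use the fractional allocation model. The learner sees $(r_t,c_t)$, chooses $x_t\in\Delta(A)$, earns $r_t(x_t)$ and pays $c_t(x_t)$. Her total payment may not exceed $B$. An average of algorithms is again an algorithm, so randomization does not help. Rounds may also carry labels, such as forecasts or samples, without changing any argument in this model.

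Let $\mathrm{Opt}(\sigma)$ be the largest reward of a sequence $(x_t)_t$ with total cost at most $B$. A *benchmark* is any bounded function $\Phi$ of the instance. For a nonempty class $\mathcal E$, define
$$R(\Phi,\mathcal E)=\inf_{\mathrm{Alg}}\sup_{\sigma\in\mathcal E}\big[\Phi(\sigma)-\mathrm{Alg}(\sigma)\big],\qquad R_k(\Phi,\mathcal E)=\sup_{\mathcal E'\subseteq\mathcal E,\ 1\le|\mathcal E'|\le k}R(\Phi,\mathcal E').$$
We omit $\Phi$ when $\Phi=\mathrm{Opt}$. Two observations are used throughout.

*Truncation.* Suppose an algorithm proposes to spend $C$. Stopping it when the budget runs out loses at most $(C-B)^+$ reward, because $r_t\le c_t$.

*Compactness.* An algorithm is a point in a product of simplices, one for each prefix. Being feasible and earning a prescribed reward on a given instance is a closed condition. Hence the infimum is attained, and a guarantee attainable on every finite subclass is attainable on $\mathcal E$. In upper bounds for this model we may therefore assume that $\mathcal E$ is finite.

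### 3.2 Items, Prices and Regret

The function $z\mapsto\max\{r_t(x):c_t(x)\le z\}$ on $[0,1]$ is concave and piecewise linear, vanishes at $0$, and has slopes in $[0,1]$. Regard each linear piece as a divisible *item*, whose mass is its length and whose *ratio* is its slope. Buying mass $z$ at ratio $q$ costs $z$ and earns $qz$.

Every purchase of items can be implemented by some $x_t$ at no greater cost and no smaller reward, and conversely. So we describe round $t$ by the measure $\mu_t$ of its item masses over ratios. We append a dummy round $T+1$ with mass $B$ at ratio $0$, in which any leftover budget can be spent.

For an instance $\sigma$, write $\mu=\sum_t\mu_t$ and $\mu_{\le t}=\sum_{s\le t}\mu_s$. Its *price* $\lambda_\sigma\in[0,1]$ is the least $\lambda\ge0$ with $\mu(\lambda,\infty)\le B$. For $p\in\mathbb R$, put
$$\beta_\sigma(p)=\big(B-\mu(p,\infty)\big)^+,\qquad \gamma_\sigma(p)=\big(\mu(p,\infty)-B\big)^+.$$
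The optimum buys the best $B$ units of mass. It thus buys mass $\beta_\sigma(p)$ at ratios at most $p$, and declines mass $\gamma_\sigma(p)$ at ratios above $p$. In particular,
$$\beta_\sigma(p)=0\ \text{ for }p<\lambda_\sigma,\qquad \gamma_\sigma(p)=0\ \text{ for }p\ge\lambda_\sigma.\tag{1}$$

**Lemma 1.** Let $J=(l,h]$ contain $\lambda_\sigma$. Suppose the learner proposes to buy the measure $X\le\mu$ and to decline $Y=\mu-X$. After truncation, her regret is at most $(h-l)B+E_X+E_Y$, where
$$E_X=X(-\infty,l]+\big(X(J)-\beta_\sigma(h)\big)^+,\qquad E_Y=Y(h,\infty)+\big(Y(J)-\gamma_\sigma(l)\big)^+.$$
The term $(h-l)B$ can be dropped if all items in $J$ have the same ratio.

*Proof.* We have $\mu(h,\infty)=B-\beta_\sigma(h)$ and $\mu(J)=\beta_\sigma(h)+\gamma_\sigma(l)$. The optimum buys everything above $h$ and mass $\beta_\sigma(h)$ from $J$.

The learner misses mass $Y(h,\infty)$ above $h$, and she buys at least $\beta_\sigma(h)-(Y(J)-\gamma_\sigma(l))^+$ from $J$. Match her purchases in $J$ with those of the optimum. Each matched unit loses at most the difference of two ratios in $J$, and each missed unit loses at most $1$. So her proposed reward is at least $\mathrm{Opt}(\sigma)-(h-l)B-E_Y$.

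Her proposed spending is at most $X(-\infty,l]+X(J)+\mu(h,\infty)\le B+E_X$. Truncation therefore loses at most $E_X$. ∎

### 3.3 Pairs and the Spend or Save Dilemma

Suppose two distinct instances $\sigma_1,\sigma_2$ share exactly their first $t$ rounds. Let $U(b)$ be the best reward on those rounds with budget $b$, and let $U_i(b)$ be the best reward on the rest of $\sigma_i$. The learner knows the instance from round $t+1$ on, so
$$R(\{\sigma_1,\sigma_2\})=\min_{0\le b\le B}\ \max_{i=1,2}\ \big[\mathrm{Opt}(\sigma_i)-U(b)-U_i(B-b)\big].$$
Thus $R_2$ is the cost of the hardest single decision about how much to spend and how much to save. The next lemma is the only property of pairs that we need. A fraction with denominator $0$ is read as $+\infty$.

**Lemma 2.** Suppose $\sigma$ and $\sigma'$, possibly equal, agree on the first $t$ rounds. Suppose one algorithm has regret at most $\psi$ on $\sigma$ and at most $\psi'$ on $\sigma'$. Then for all $l<h$,
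$$\mu_{\le t}(l,h]\le \beta_\sigma(h)+\frac{\psi}{|h-\lambda_\sigma|}+\gamma_{\sigma'}(l)+\frac{\psi'}{|l-\lambda_{\sigma'}|}.$$

*Proof.* Let $X$ be the algorithm's purchases on $\sigma$, completed to mass $B$ in the dummy round, and let $Y=\mu-X$. Define
$$e(p)=\min\{B,\mu(p,\infty)\}-X(p,\infty)\ge0.$$
This function vanishes outside $[0,1)$, and its integral is the regret on $\sigma$. Since $X$ has mass $B$,
$$e(p)=X(-\infty,p]-\beta_\sigma(p)=Y(p,\infty)-\gamma_\sigma(p).$$
By (1), $e$ is nondecreasing to the left of $\lambda_\sigma$ and nonincreasing from $\lambda_\sigma$ on. Hence $e(p)\,|p-\lambda_\sigma|\le\psi$.

It follows that on $\sigma$ the algorithm buys at most $\beta_\sigma(h)+\psi/|h-\lambda_\sigma|$ at ratios at most $h$. By the same argument, on $\sigma'$ it declines at most $\gamma_{\sigma'}(l)+\psi'/|l-\lambda_{\sigma'}|$ at ratios above $l$. It treats the first $t$ rounds of the two instances identically, and each unit of $\mu_{\le t}(l,h]$ is either bought or declined. ∎

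## 4 Algorithm `BracketAndRation`

Let $S_t$ be the set of instances in $\mathcal E$ that agree with the first $t$ observed rounds. Let $l_t$ and $h_t$ be the smallest and largest prices of members of $S_t$. The brackets $[l_t,h_t]$ are nested, and $l_T=h_T$.

> **Algorithm 1: `BracketAndRation`**
>
> **Input:** class $\mathcal E$, budget $B$, accuracy $\varepsilon>0$.
>
> **Stage 1.** While $h_t-l_t>6\varepsilon$, buy exactly the items with ratio above $\theta_t=(l_t+h_t)/2$.
>
> **Stage 2.** At the first round $\tau$ with $h_\tau-l_\tau\le6\varepsilon$, fix $J=(l,h]=(l_\tau-\varepsilon,\ h_\tau+\varepsilon]$. In each round $t\ge\tau$:
> - Buy all items with ratio above $h$, and decline all items with ratio at most $l$.
> - Buy items in $J$ for as long as the total mass bought from $J$, including Stage 1, is below $\kappa_t=\min_{\sigma'\in S_t}\beta_{\sigma'}(h)$.
>
> Truncate when the budget is exhausted.

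The algorithm uses the class only through the numbers $l_t$, $h_t$ and $\kappa_t$. It is deterministic, so its guarantee also holds against an adaptive adversary who stays within $\mathcal E$.

**Theorem 3.** Let $\rho=R_2(\mathcal E)$. On every instance in $\mathcal E$, the regret of `BracketAndRation` is at most $8\varepsilon B+22\rho/\varepsilon$. Consequently,
$$R_2(\mathcal E)\le R(\mathcal E)\le27\sqrt{B\,R_2(\mathcal E)}.$$
If any two distinct ratios, including $0$, differ by at least $g$, then $R(\mathcal E)\le176\,R_2(\mathcal E)/g$.

*Proof.* Let $\sigma$ be the true instance, and write $\lambda=\lambda_\sigma$, $\beta=\beta_\sigma$ and $\gamma=\gamma_\sigma$. Then $l_t\le\lambda\le h_t$ for every $t$, so $l\le\lambda-\varepsilon$ and $h\ge\lambda+\varepsilon$. Lemma 2 applies to any two members of $S_t$ with $\psi=\psi'=\rho$. Let $X$ and $Y$ be the measures bought and declined before truncation, and let $X^1$ and $Y^1$ be their Stage 1 parts.

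*Step 1: Stage 1 makes few mistakes far from $\lambda$.* Fix $x>0$ and let $I=(\lambda-3x/2,\ \lambda-x]$. Suppose Stage 1 buys from $I$, and let $t$ be the last round in which it does. Then $\theta_t<\lambda-x$, so
$$l_t=2\theta_t-h_t<\lambda-2x.$$
Some $\sigma'\in S_t$ therefore has price below $\lambda-2x$. Apply Lemma 2 to $I$, with $\sigma$ at the upper endpoint and $\sigma'$ at the lower. The $\beta$ and $\gamma$ terms vanish by (1), leaving
$$X^1(I)\le\mu_{\le t}(I)\le\frac{\rho}{x}+\frac{\rho}{x/2}=\frac{3\rho}{x}.$$

Likewise, if Stage 1 declines an item of $I'=(\lambda+x,\ \lambda+3x/2]$ in round $t$, then $h_t=2\theta_t-l_t>\lambda+2x$. Lemma 2, now with $\sigma$ at the lower endpoint, gives $Y^1(I')\le3\rho/x$. Summing over $x=\varepsilon(3/2)^j$ for $j\ge0$ yields
$$X^1(-\infty,\lambda-\varepsilon]\le9\rho/\varepsilon,\qquad Y^1(\lambda+\varepsilon,\infty)\le9\rho/\varepsilon.\tag{2}$$

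*Step 2: Stage 1 neither buys nor declines too much near $\lambda$.* Let $I_0=(\lambda-\varepsilon,\lambda+\varepsilon]$. Suppose Stage 1 buys from $I_0$, and let $t$ be the last round in which it does. Then $\theta_t<\lambda+\varepsilon$. Since $h_t-l_t>6\varepsilon$, we get $l_t<\lambda-2\varepsilon$. Lemma 2 gives
$$X^1(I_0)\le\beta(\lambda+\varepsilon)+2\rho/\varepsilon.$$
Also $X^1(\lambda+\varepsilon,h]\le\mu(\lambda+\varepsilon,h]=\beta(h)-\beta(\lambda+\varepsilon)$.

If Stage 1 declines an item of $I_0$ in round $t$, then $h_t>\lambda+2\varepsilon$. In the same way we obtain $Y^1(I_0)\le\gamma(\lambda-\varepsilon)+2\rho/\varepsilon$ and $Y^1(l,\lambda-\varepsilon]\le\gamma(l)-\gamma(\lambda-\varepsilon)$. Together with (2), these bounds give
$$X^1(-\infty,h]\le\beta(h)+11\rho/\varepsilon,\qquad Y^1(l,\infty)\le\gamma(l)+11\rho/\varepsilon.\tag{3}$$

*Step 3: Stage 2 preserves these bounds.* We bound the two errors in Lemma 1.

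Stage 2 buys nothing at ratios at most $l$. If it buys from $J$, then $X(J)\le\max_t\kappa_t\le\beta(h)$, and $E_X\le9\rho/\varepsilon$ by (2). Otherwise $X(J)=X^1(J)$, and $E_X\le11\rho/\varepsilon$ by (2) and (3).

Stage 2 declines nothing above $h$. If it declines nothing in $J$, then $E_Y\le11\rho/\varepsilon$ by (2) and (3). Otherwise, let $t$ be the last round in which it declines mass in $J$. By the end of that round, at least $\kappa_t$ has been bought from $J$. Choose $\sigma'\in S_t$ with $\beta_{\sigma'}(h)=\kappa_t$, and note that $h-\lambda_{\sigma'}\ge\varepsilon$. Lemma 2, with $\sigma'$ at the upper endpoint and $\sigma$ at the lower, gives
$$Y(J)\le\mu_{\le t}(J)-\kappa_t\le\gamma(l)+2\rho/\varepsilon.$$
With (2), we again have $E_Y\le11\rho/\varepsilon$.

Since $h-l\le8\varepsilon$, Lemma 1 proves the regret bound. Its infimum over $\varepsilon$ is $2\sqrt{176B\rho}\le27\sqrt{B\rho}$. For the last claim take $\varepsilon=g/8$, so that $J$ contains at most one ratio. ∎

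Both upper bounds are optimal, and looking at any fixed number of instances does not improve them.

**Theorem 4.** Let $m,n$ be positive integers, and put $B=nm$, $T=2B$, $g=1/(4n)$ and $\rho=gm$. There is a class with ratios in $\{0,\frac12,\frac12+g,1\}$ such that
$$R_k(\mathcal E)\le(k-1)\rho\ \text{ for all }k,\qquad R(\mathcal E)\ge\frac{\sqrt{B\rho}}{5}=\frac{\rho}{10g}.$$

*Proof.* Each round offers one item of mass $1$. Consider a sequence of $n$ epochs. Each epoch consists of a *low block* of $m$ items of ratio $\frac12$, followed by a *high block* of $m$ items of ratio $\frac12+g$.

For $i\le n$, instance $L_i$ follows this sequence through the $i$th low block, and instance $H_i$ follows it through the $i$th high block. Both then offer $B-im$ items of ratio $1$, and then items of ratio $0$. Let $\mathcal E$ consist of these $2n$ instances. Their optima are
$$\mathrm{Opt}(L_i)=B-\tfrac{im}{2}+g(i-1)m,\qquad \mathrm{Opt}(H_i)=B-\tfrac{im}{2}+gim.$$

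Given $k$ of the instances, buy the low block of epoch $i$ if $L_i$ is among them, and buy the high block otherwise. Buy all items of ratio $1$. On each of the $k$ instances this is feasible, and it loses at most $gm$ for each other instance in the set.

Now let an algorithm have regret at most $R$ on $\mathcal E$. Let $b_i$ and $b_i'$ be its total spending after the $i$th low and high blocks.

- On $L_i$ it earns at most $B-im+b_i/2+g(i-1)m$, so $b_i\ge im-2R$.
- On $H_i$ it earns at most $(\frac12+g)b_i'+B-b_i'$. Since $g\le\frac14$, this gives $b_i'\le im+4R$.

So it buys at most $6R$ from each high block. On $H_n$ it then earns at most $B/2+6gnR$, whereas the optimum is $B/2+gB$. Hence $R\ge m/4-3R/2$, that is, $R\ge m/10$. ∎

## 5 Arbitrary Benchmarks

We first recall martingale duality. Let $\mathcal E$ be finite. By truncation,
$$R(\Phi,\mathcal E)=\min_x\ \max_{\sigma\in\mathcal E,\ \Lambda\in\{0,1\}}\Big[\Phi(\sigma)-\Lambda B-\sum_t\big(r_t(x_t)-\Lambda c_t(x_t)\big)\Big],$$
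where $x$ ranges over online algorithms with no budget constraint. By the minimax theorem, the maximizer has an optimal mixed strategy, which is a random pair $(\sigma,\Lambda)$.

Let $\lambda_t$ be the conditional expectation of $\Lambda$ given the first $t$ rounds. Let $v_t(p)=\max_a(r_t(a)-p\,c_t(a))$, which is nonincreasing in $p$. A best response maximizes $r_t-\lambda_tc_t$ in each round, so
$$R(\Phi,\mathcal E)=\mathbb E\Big[\Phi(\sigma)-\sum_{t=1}^Tv_t(\lambda_t)\Big]-\lambda_0B.\tag{4}$$

**Theorem 5.** For every benchmark $\Phi$, every class $\mathcal E$ and every $k\ge2$,
$$R_k(\Phi,\mathcal E)\le R(\Phi,\mathcal E)\le R_k(\Phi,\mathcal E)+\frac{10B}{\sqrt{\log_2k}}.$$

*Proof.* We may assume that $\mathcal E$ is finite. We always have $R\le\sup_{\mathcal E}\Phi\le R_1+B$, so we may also assume that $\log_2k\ge4/3$. Let $L\ge0$ be the largest integer with $4^{L+1}/3\le\log_2k$.

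*Step 1: Make the prices continuous.* We use Skorokhod's embedding in the following form (see Obłój, 2004). For every finitely supported law on $[0,1]$ with mean $z$, Brownian motion started at $z$ has that law at some stopping time no later than its first visit to $\{0,1\}$.

Start a Brownian motion $M$ at $\lambda_0$. Having generated $t-1$ rounds, run $M$ until it realizes the conditional law of $\lambda_t$. Then use independent randomness to draw round $t$ from its law given the earlier rounds and $\lambda_t$. This generates $\sigma$ with the correct distribution. Round $t$ is produced at a stopping time $s_t$ with $M_{s_t}=\lambda_t$.

*Step 2: Extract a short walk.* For $j=0,\dots,L$, let phase $j$ consist of $4^{L-j}$ steps of size $2^{j-L}$. This gives step sizes $\varepsilon_1\le\dots\le\varepsilon_n=1$, with $n\le\log_2k$.

Set $\tau_0=0$. Let $\tau_i$ be the first time from $\tau_{i-1}$ on at which $M$ lies in $\{0,1\}$ or is at distance $\varepsilon_i$ from $M_{\tau_{i-1}}$. Then $\xi_i=M_{\tau_i}$ is a martingale with at most two outcomes per step, so it has at most $k$ paths. Let $N\le n$ be the first $i\ge1$ with $\xi_i\in\{0,1\}$.

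If the walk survives a phase, its squared increments in that phase sum to $1$. The conditional expectation of this sum is at most $1/4$, because the walk is a martingale in $[0,1]$. So it reaches phase $j$ with probability at most $4^{-j}$, and
$$\mathbb E\,\varepsilon_N\le\sum_j2^{j-L}4^{-j}\le2^{1-L}.$$

Assign round $t$ to *segment* $i(t)$, the least $i\ge1$ with $s_t\le\tau_i$. Put $p_i=\xi_i+2\varepsilon_{\min(i,N)}$. Then $(p_i)$ is a nonnegative submartingale and $p_{i(t)}\ge\lambda_t$. By (4),
$$\mathbb E\Big[\Phi(\sigma)-\sum_tv_t(p_{i(t)})\Big]\ge R(\Phi,\mathcal E)+\lambda_0B.\tag{5}$$

*Step 3: Keep one instance per path.* By the strong Markov property, the law of $\xi_i$ given the earlier steps and segments depends only on $\xi_{i-1}$. So the walk and the segments can be generated in the following order. Draw $\xi_i$, and then compute segment $i$ from $\xi_1,\dots,\xi_i$, the earlier segments and an independent random seed.

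Fix values of all the seeds for which (5) still holds. The law of the walk is unchanged, and segment $i$ is now a function of $\xi_1,\dots,\xi_i$. At most $k$ instances remain, all in $\mathcal E$.

Take any budget-feasible algorithm. Its spending $C_i$ in segment $i$ is a function of $\xi_1,\dots,\xi_i$. Since $(p_i)$ is a submartingale,
$$\mathbb E\sum_ip_iC_i\le\mathbb E\Big[p_n\sum_iC_i\Big]\le B\,\mathbb Ep_n\le B(\lambda_0+2^{2-L}).$$
Moreover $r_t(x_t)\le v_t(p_{i(t)})+p_{i(t)}c_t(x_t)$. By (5), the algorithm's expected regret on the remaining instances is at least $R(\Phi,\mathcal E)-2^{2-L}B$. Finally, the maximality of $L$ gives $2^{2-L}<16/\sqrt{3\log_2k}<10/\sqrt{\log_2k}$. ∎

We now show that this rate is optimal, and that the two-instance principle needs both the offline optimum and a single resource.

**Theorem 6.** For every $k\ge2$ and infinitely many $T$, the following hold.

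(a) With $B=T/2$, some benchmark and class satisfy $R(\Phi,\mathcal E)-R_k(\Phi,\mathcal E)=\Omega(B/\sqrt{\log k})$.

(b) With two resources and the offline optimum as benchmark, some class satisfies $R_k=0$ and $R=\Omega(T/\sqrt{\log k})$.

Part (a) combines the random walk of Braverman et al. (2025) with a special case of the upper bound of Braverman et al. (2026). We include short proofs of both. The second uses the entropy bound on the variation of posteriors (Neyman, 2013).

*Proof.* (a) Let $n$ be the least perfect square with $n\ge128\ln k$. Let $T=nw$ with $w$ even, and put $\rho=B/(32\sqrt n)$. In each round the only non-null action has cost $1$ and reward $q_t\in[0,1]$. The class consists of all sequences $(q_t)$ that are constant on each half of each window of length $w$. The benchmark $\Phi$ buys the better half of every window. We show that $R\ge2\rho$ and $R_k\le\rho$.

Let the $2n$ half-window rewards follow a simple random walk from $1/2$ with step $1/(4\sqrt n)$, absorbed at $0$ and $1$. Its final variance is at most $1/8$, so it is absorbed with probability at most $1/2$. The better half of each window therefore has expected reward at least $1/2+1/(16\sqrt n)$ per round, and $\mathbb E\Phi\ge B/2+2\rho$. An algorithm that buys fractions $x_t$ earns
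$$\mathbb E\sum_tq_tx_t=\mathbb E\Big[q_T\sum_tx_t\Big]\le B/2.$$
Thus $R\ge2\rho$.

Next apply (4) to any $k$ instances. Let $y_t(\sigma)\in\{0,1\}$ be the benchmark's purchases, and put $Q_t(\sigma)=\sum_{s\le t}(y_s(\sigma)-\frac12)$. Then $|Q_t|\le w/4$ and $Q_T=0$. Let $\pi_t$ be the posterior law of $\sigma$ after $t$ rounds. Since $v_t(\lambda_t)\ge(q_t-\lambda_t)y_t$, the minimax regret is at most
$$\mathbb E\sum_t\lambda_t\big(y_t-\tfrac12\big)=-\mathbb E\sum_{t<T}(\lambda_{t+1}-\lambda_t)Q_t(\sigma)=-\mathbb E\sum_{t<T}(\lambda_{t+1}-\lambda_t)\langle\pi_{t+1}-\pi_t,Q_t\rangle.$$
We have $\sum_t\mathbb E(\lambda_{t+1}-\lambda_t)^2\le1/4$. Pinsker's inequality and the chain rule give $\sum_t\mathbb E\|\pi_{t+1}-\pi_t\|_1^2\le2\ln k$. By Cauchy–Schwarz, $R_k\le(w/8)\sqrt{2\ln k}\le\rho$.

(b) We use the second resource to encode the benchmark from (a). Let $\Phi'=(\Phi-\rho)^+$. From each instance $\sigma$ in (a), build an instance with $2T$ rounds and budgets $(3T/2,\ T)$. It has two non-null actions, each with reward $1$ in every round.

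- In round $t\le T$, their cost vectors are $(1,\ 1-q_t)$ and $(0,\ 1)$.
- In later rounds, both have cost vector $(1,\ \Phi'(\sigma)/T)$.

Let $x_t$ be the weight on the first action in round $t\le T$. Let $z_1$ and $z_2$ be the total weights on the null action in the two halves of the horizon. The reward is $2T-z_1-z_2$, and the budget constraints read
$$\sum_{t\le T}x_t\le B+z_2,\qquad\sum_{t\le T}q_tx_t\ge\Phi'(\sigma)-z_1-z_2\Phi'(\sigma)/T.$$

On any $k$ instances, part (a) supplies an algorithm with $z_1=z_2=0$. So the optimum is always $2T$, and $R_k=0$.

Conversely, suppose an algorithm has regret at most $z$ on the whole class. After truncation, its weights $x_t$ form a one-resource algorithm that earns at least $\Phi-\rho-2z$. By (a), $z\ge\rho/2$. ∎

## 6 Applications of the Characterization

### 6.1 Stochastic Inputs with Arbitrary Correlations

Let $\mathcal P$ be any family of distributions on a finite class. Let $R(\mathcal P)$ be the minimax expected regret against $\mathrm{Opt}$ when the input is drawn from an unknown member of $\mathcal P$. Write $R(P)$ for a single distribution $P$.

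A natural lower bound comes from an adviser who narrows the input down to two candidates before play begins. Formally, define
$$R_2(\mathcal P)=\sup\sum_iw_iR(Q_i).$$
The supremum is over finite convex combinations $\sum_iw_iQ_i\in\operatorname{conv}\mathcal P$ in which each $Q_i$ is supported on at most two instances.

**Theorem 7.** With $\rho=R_2(\mathcal P)$,
$$\rho\le R(\mathcal P)\le4\sqrt{B\rho\ln(eB/\rho)},$$
where the right side is $0$ if $\rho=0$.

*Proof.* By the minimax theorem, $R(\mathcal P)=\sup_{P\in\operatorname{conv}\mathcal P}R(P)$. The lower bound follows because $R(P)$ is concave in $P$.

For the upper bound, fix $P\in\operatorname{conv}\mathcal P$. Call a function $\psi$ on instances *pairwise attainable* if every pair $\sigma,\sigma'$ has an algorithm with regrets at most $\psi(\sigma)$ and $\psi(\sigma')$.

For one pair, the admissible values form an upward-closed polyhedron. This polyhedron is cut out by finitely many inequalities $\mathbb E_Q\psi\ge R(Q)$, with $Q$ supported on the pair. By linear programming duality, the minimum of $\mathbb E_P\psi$ over pairwise attainable $\psi$ equals $\sum_iw_iR(Q_i)$ for some decomposition $P=\sum_iw_iQ_i$. It is therefore at most $\rho$.

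Regret always lies in $[0,B]$, so we may take a minimizer with values in $[0,B]$. Apply Theorem 10 of Appendix A. Since $x\ln(eB/x)$ is concave and increasing on $[0,B]$, Jensen's inequality gives
$$R(P)\le\varepsilon B+\frac{4\rho}{\varepsilon}\ln\frac{eB}{\rho}\qquad\text{for all }\varepsilon\in(0,1].$$
Optimize over $\varepsilon$. If the optimal value of $\varepsilon$ would exceed $1$, the claimed bound exceeds $B$ and is trivial. ∎

### 6.2 Bandit Feedback

We now turn to BwK. The learner draws one action per round and then sees only its reward and cost. Her realized spending may never exceed $B$, and the instance is fixed in advance. Let $R^{\mathrm{bandit}}(\Phi,\mathcal E)$ be the minimax expected regret.

Fix a window length $w$ dividing $T$. Let $\bar\sigma$ be the instance obtained from $\sigma$ by replacing each round with the average of its window. Call a benchmark *regular* if $0\le\Phi\le T$ and
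$$|\Phi(\sigma)-\Phi(\sigma')|\le O(T)\,\|\bar\sigma-\bar\sigma'\|_\infty.$$

Three examples are the best budget-feasible fixed distribution, the disjoint-window benchmark of Braverman et al. (2025), and $\mathrm{Opt}_w(\sigma)=\mathrm{Opt}(\bar\sigma)$. To check regularity, perturb the entries by $\delta$. The optimal strategy loses at most $\delta T$ reward and overspends by at most $\delta T$ in total, and mixing in the null action removes the overspending at no greater cost. The benchmark $\mathrm{Opt}_w$ dominates the other two. It may change distribution in every window and move its budget freely across the horizon.

Let $\mathcal E^\delta$ be the set of instances that are constant on windows and lie within entrywise distance $\delta$ of $\bar\sigma$ for some $\sigma\in\mathcal E$. On such instances $\mathrm{Opt}_w=\mathrm{Opt}$.

**Lemma 8.** If $\Phi$ is regular and $\delta=(20K\ln(2KT)/w)^{1/3}\le1$, then
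$$R^{\mathrm{bandit}}(\Phi,\mathcal E)\le R(\Phi,\mathcal E^\delta)+O\big(\delta T+\sqrt{wT}\big).$$

*Proof.* We use the scheme of `LagrangianDIw` from Braverman et al. (2025), with a spending target supplied by a simulation. We analyze the run without a budget. Stopping once less than one unit remains loses at most $(\sum_tc_t(a_t)-B)^++1$.

*Estimation.* In each round, independently with probability $\delta$, play a uniformly random action. From these rounds form importance-weighted estimates of the window averages. By Bernstein's inequality, each estimate errs by more than $\delta/2$ with probability at most $2\exp(-w\delta^3/(10K))$.

Replace each window's estimates by the nearest valid rewards and costs in the maximum norm. With probability at least $1-1/T$, the resulting instance $\hat\sigma$ is within $\delta$ of $\bar\sigma$, and so lies in $\mathcal E^\delta$. Failure of this event contributes $O(1)$ to the bound.

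*Simulation.* After window $j$, feed its estimate to an optimal allocation algorithm for $(\Phi,\mathcal E^\delta)$. Let $y_j$ be that algorithm's average distribution in the window and $d_j$ its average spending, with $d_0=0$.

Condition on exploration randomness for which the estimates are accurate. Then $y_j$ and $d_j$ are fixed, and $w\sum_jd_j\le B$. Writing $j(t)$ for the window of round $t$, regularity gives
$$\sum_tr_t(y_{j(t)})\ge\Phi(\sigma)-R(\Phi,\mathcal E^\delta)-O(\delta T).\tag{6}$$

*Tracking.* In the remaining rounds, play EXP3, restarted in each window, on the payoffs $r_t-\lambda_tc_t$. In every round, update $\lambda_t\in[0,1]$ by projected gradient ascent with step $\eta=(wT)^{-1/2}$ and gradient $c_t(a_t)-d_{j(t)-1}$.

Against any fixed distribution, EXP3 has expected regret $O(\sqrt{wK\log K})$ per window, even for adaptively chosen payoffs (Auer et al., 2002). Gradient ascent has regret at most $1/\eta+\eta T$ against each of $\lambda=0$ and $\lambda=1$ (Zinkevich, 2003). Adding these guarantees gives
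$$\mathbb E\Big[\sum_tr_t(a_t)-\Big(\sum_tc_t(a_t)-B\Big)^+\Big]\ge\sum_tr_t(y_{j(t)})-\mathbb E\sum_t\lambda_t\big(c_t(y_{j(t)})-d_{j(t)-1}\big)-O\big(\delta T+\sqrt{wT}+Z\big),$$
where $Z$ is the number of exploration rounds and has mean $\delta T$.

Let $\lambda_{(j)}$ be the multiplier at the start of window $j$. Multipliers move by at most $\eta w$ per window. So the sum containing $\lambda_t$ is at most
$$\eta wT+\delta T+w\sum_j\lambda_{(j)}(d_j-d_{j-1})\le2\eta wT+\delta T+w,$$
by summation by parts. Combining this with (6) proves the lemma. ∎

Now let classes and benchmarks be indexed by $T$, with $K\log(KT)=o(w)$ and $w=o(T)$. Say that $\Phi$ is *robustly attainable* on $\mathcal E$ if $R^{\mathrm{bandit}}(\Phi,\mathcal E\cup\mathcal E^\delta)\le o(T)$ for every $\delta=o(1)$. When $\mathcal E$ contains all instances, this is ordinary no-regret learning in adversarial BwK.

**Theorem 9.**

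(a) $\mathrm{Opt}_w$ is robustly attainable on $\mathcal E$ if and only if $R_2(\mathcal E^\delta)=o(T)$ for every $\delta=o(1)$.

(b) A regular benchmark $\Phi$ is robustly attainable on $\mathcal E$ if and only if $R_k(\Phi,\mathcal E^\delta)\le o(T)$ for every fixed $k$ and every $\delta=o(1)$.

*Proof.* The marginal action distributions of a bandit algorithm form a feasible allocation algorithm with the same expected reward. This proves necessity in both parts.

For sufficiency, let $\delta_0=o(1)$ be the parameter in Lemma 8. Apply that lemma to $\mathcal E\cup\mathcal E^\delta$, noting that $(\mathcal E\cup\mathcal E^\delta)^{\delta_0}\subseteq\mathcal E^{\delta+\delta_0}$. Part (a) then follows from Theorem 3. Part (b) follows from Theorem 5 by letting $T\to\infty$ and then $k\to\infty$. ∎

**Example.** Suppose the window averages of all rewards and costs follow unknown polynomials in $t/T$ of degree at most a fixed $d\ge1$. With $B=T/2$, increasing and decreasing rewards have optimal spending patterns at EMD $\Omega(T^2)$ from each other. So no spending plan is near both.

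The pair test nevertheless succeeds. Fix $\varepsilon>0$ and two members of $\mathcal E^\delta$. If they agree for fewer than $\varepsilon T$ rounds, idling until they separate costs at most $\varepsilon T$. Otherwise, Lagrange interpolation shows that for large $T$ they are $O_{d,\varepsilon}(\delta)$-close throughout, so following either optimum costs $O_{d,\varepsilon}(\delta T)$. Hence $\mathrm{Opt}_w$ is attainable on this class with bandit feedback.

## Appendix A: Algorithm `RationByCell`

Theorem 7 needs a version of Theorem 3 in which the permitted regret varies with the instance. We obtain it by rationing separately in each cell of a randomly shifted grid.

> **Algorithm 2: `RationByCell`**
>
> **Input:** class $\mathcal E$, budget $B$, function $\psi:\mathcal E\to[0,B]$, accuracy $\varepsilon\in(0,1]$.
>
> Draw $u$ uniformly from $[0,\varepsilon)$. Partition the line into cells $J=(l,h]$ whose endpoints are consecutive points of $u+\varepsilon\mathbb Z$.
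>
> In round $t$, buy items in each cell $J$ for as long as the total mass bought from $J$ is below
> $$\kappa_t(J)=\min_{\sigma'\in S_t}\Big[\beta_{\sigma'}(h)+\frac{\psi(\sigma')}{|h-\lambda_{\sigma'}|}\Big].$$
> Truncate when the budget is exhausted.

**Theorem 10.** If $\psi$ is pairwise attainable, then on every $\sigma\in\mathcal E$ the expected regret of `RationByCell` is at most
$$\varepsilon B+\frac{4\psi(\sigma)}{\varepsilon}\ln\frac{eB}{\psi(\sigma)},$$
where the second term is $0$ if $\psi(\sigma)=0$.

*Proof.* Let $s(p)=\psi(\sigma)/|p-\lambda_\sigma|$, and let $X$ and $Y$ be the measures bought and declined before truncation. Every cell $J=(l,h]$ satisfies
$$X(J)\le\beta_\sigma(h)+s(h),\qquad Y(J)\le\gamma_\sigma(l)+s(l).\tag{7}$$
The first inequality holds because $\sigma\in S_t$ for all $t$. For the second, let $t$ be the last round in which mass in $J$ is declined, if there is one. Then $Y(J)\le\mu_{\le t}(J)-\kappa_t(J)$. Apply Lemma 2 with the minimizer defining $\kappa_t(J)$ at the upper endpoint and $\sigma$ at the lower.

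By (1) and (7), a cell below the one containing $\lambda_\sigma$ has $X(J)\le s(h)$, and a cell above it has $Y(J)\le s(l)$. Only cells that meet $[0,1]$ contain items, and their endpoints lie in $[-1,2]$.

Now apply Lemma 1 to the cell containing $\lambda_\sigma$. Each grid point is charged at most twice. Since regret also never exceeds $B$, it is at most
$$\varepsilon B+\sum_{p\in(u+\varepsilon\mathbb Z)\cap[-1,2]}\min\{B,\,2s(p)\}.$$
Over the choice of $u$, the sum has expectation
$$\frac1\varepsilon\int_{-1}^2\min\{B,2s(p)\}\,dp\le\frac2\varepsilon\int_0^2\min\Big\{B,\frac{2\psi(\sigma)}{x}\Big\}\,dx=\frac{4\psi(\sigma)}{\varepsilon}\ln\frac{eB}{\psi(\sigma)}.\qquad∎$$
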